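# The Projection Loss of Model Reference Adaptive Search on Traveling Salesman Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model reference adaptive search (MRAS) samples from the projections of a sequence of reference models onto a parameterized family. For the traveling salesman problem, the reference models are truncated Gibbs distributions on tours, and the projection is the matrix of their arc frequencies. We ask how large the Kullback-Leibler divergence between a reference model and its exact projection can be. For $n$ cities it can be $(1-o(1))\,n\ln n$, the largest possible to first order, even on asymmetric instances with distances 1 and 2. The proof constructs digraphs with $n^{2-o(1)}$ arcs, each lying on a Hamilton cycle, that have fewer than $n$ Hamilton cycles in total. In contrast, for cities in a normed space of dimension $\delta$, the divergence is $O(\delta n)$ at every temperature and threshold. This order is attained in a suitable norm when $\delta$ is large and $n\ge 2^\delta$.

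**Keywords:** model reference adaptive search, cross-entropy method, traveling salesman problem, van der Waerden inequality, importance sampling.

## 1 Introduction

The MRAS algorithm of Hu, Fu, and Marcus (2005) works with two sequences of distributions. The *reference models* concentrate on the optimum and do not depend on any parameterized family. The *sampling models* are their projections onto a tractable family. Importance sampling connects the two, so its cost is governed by the divergence between them. When the log-likelihood ratio is concentrated, that divergence is roughly the logarithm of the required sample size (Chatterjee and Diaconis 2018). We call it the *projection loss*. The convergence theory of MRAS lets the sample size grow without bound and never has to estimate this loss.

Hu et al. apply MRAS to the traveling salesman problem (TSP) with the transition-matrix model of the cross-entropy method (De Boer et al. 2005). A matrix $P$ gives each tour the product of the entries along its arcs, and the update sets $P$ equal to the arc frequencies of the reference model. These products do not sum to one over tours. This suggests two questions that, to our knowledge, have not been raised. How much mass does the projected model give to tours at all? And how far can it be from the reference model that produced it?

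For the assignment problem both answers are favorable. A doubly stochastic matrix gives the permutations total mass $\operatorname{per}P>e^{-n}$, by van der Waerden's inequality (Egorychev 1981, Falikman 1981). Together with matrix scaling, this bounds the projection loss of any Gibbs distribution on permutations by $n$; see Linial et al. (2000) and Anari and Rezaei (2019). Anari et al. (2018) prove analogous entropy bounds for matroid bases. In dense graphs with suitable degree conditions, Hamilton cycles obey similar counting formulas (Cuckler and Kahn 2009, Ferber et al. 2017). On the algorithmic side, Wu et al. (2018) bound the running time of a cross-entropy algorithm on special classes of TSP instances. None of these results controls the projection of a general Gibbs distribution on tours.

We determine the worst-case loss for general instances and for geometric ones.

1. On some asymmetric instances with distances 1 and 2, the exact MRAS matrices converge to a matrix that gives all tours together mass $n^{-(1-o(1))n}$. The usual sequential tour generator then produces an optimal tour with probability $n^{-(1-o(1))n}$, which is no better to first order than uniform sampling. The exponent is sharp (Theorem 3.2).

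2. The reason is that van der Waerden's inequality has no analogue for convex combinations of Hamilton cycles. We construct $n^{1-o(1)}$ Hamilton cycles that leave almost every vertex by pairwise different arcs and whose union contains no other Hamilton cycle (Theorem 3.1).

3. For cities in any normed space of dimension $\delta$, every reference model has loss $O(\delta n)$ (Theorem 4.1). For large $\delta$ and $n\ge2^\delta$, some norm attains this order (Theorem 4.2).

These results concern exact projections and samples drawn from them. They are not running-time bounds for a complete finite-sample run of MRAS.

Section 2 defines the models and the loss. Section 3 treats general instances, Section 4 treats normed spaces, and Section 5 lists open questions. One reduction is proved in the Appendix.

## 2 Background

A *tour* on $n\ge3$ cities is a cyclic permutation $x$, where $x(i)$ is the successor of city $i$. Given distances $G(i,j)$, its length is $H(x)=\sum_iG(i,x(i))$. Let $H^*$ be the minimum length and $\mathcal X^*$ the set of optimal tours. For $\beta\ge0$ and $\gamma\ge H^*$, define the reference model

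$$g_{\beta,\gamma}(x)\propto e^{-\beta H(x)}I_{\{H(x)\le\gamma\}}.$$

With the performance function $e^{-rH}$ used by Hu et al., the reference models of MRAS are $g_{k+1}=g_{rk,\bar\gamma_{k+1}}$. Here $r>0$, and the thresholds $\bar\gamma_k\ge H^*$ are chosen by the algorithm. Our results hold for any such thresholds.

For a nonnegative matrix $P$, put

$$f(x,P)=\prod_iP(i,x(i)),\qquad Z(P)=\sum_{x\text{ a tour}}f(x,P).$$

If $P$ is stochastic, $Z(P)$ is the probability that independently chosen successors form a tour. For a distribution $g$ on tours, let $P_g(i,j)=g\{x:x(i)=j\}$. The exact form of the update (29) in Hu et al. is $P_k=P_{g_k}$.

In practice, tours are generated sequentially (De Boer et al. 2005). Starting from a fixed city, the generator moves from $i$ to an unvisited city $j$ with probability proportional to $P(i,j)$, and finally returns to the start. If all available entries vanish, it chooses uniformly. Write $q(\cdot,P)$ for the resulting distribution. Every normalizing denominator is at most one, so $q(x,P)\ge f(x,P)$.

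The projection losses for the two samplers are

$$\mathcal D_f(g)=E_g\Big[\ln\frac{g(X)}{f(X,P_g)}\Big],\qquad \mathcal D_q(g)=E_g\Big[\ln\frac{g(X)}{q(X,P_g)}\Big].$$

Throughout, $\operatorname{Ent}$ denotes Shannon entropy, and $C$ denotes an absolute constant whose value may change.

**Lemma 2.1** *Let $g$ be a distribution on tours with support $\mathcal A$.*

*(a) $\mathcal D_f(g)\le E_g[\ln(g(X)/f(X,Q))]$ for every nonnegative matrix $Q$ with row sums at most one.*

*(b) $-\ln q(\mathcal A,P_g)\le\mathcal D_q(g)\le\mathcal D_f(g)\le n\ln n$, and $Z(P_g)\ge e^{-\mathcal D_f(g)}\ge n^{-n}$.*

*(c) Let $g_\infty$ be uniform on $\mathcal X^*$, and let $P_\infty=P_{g_\infty}$. Then $g_k\to g_\infty$, $Z(P_k)\to Z(P_\infty)$, $q(\mathcal X^*,P_k)\to q(\mathcal X^*,P_\infty)$, and $\liminf_k\mathcal D_q(g_k)\ge\mathcal D_q(g_\infty)$.*

**Proof:** We have $-E_g\ln f(X,Q)=-\sum_{i,j}P_g(i,j)\ln Q(i,j)$. Gibbs' inequality in each row gives (a). Taking $Q=P_g$ gives

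$$\mathcal D_f(g)=\sum_i\operatorname{Ent}(P_g(i,\cdot))-\operatorname{Ent}(g)\le n\ln n.$$

The rest of (b) follows from Jensen's inequality and $q\ge f$.

For (c), $g_k\to g_\infty$ because there are finitely many tours and $rk\to\infty$. The function $Z$ is a polynomial. For $x\in\mathcal X^*$, all denominators in $q(x,P_\infty)$ are positive, so $q(x,\cdot)$ is continuous at $P_\infty$. Each remaining tour contributes at least $g_k(x)\ln g_k(x)\to0$ to $\mathcal D_q(g_k)$. ∎

## 3 General Instances

In this section $n$ is large, $L=\ln n$, and $\omega=\sqrt{L\ln L}$.

### 3.1 Digraphs with Few Hamilton Cycles

Our cycles are translations of a discrete torus. The translation vectors lie on a sphere, as in Behrend (1946). Graphs built from such sets go back to Ruzsa and Szemerédi (1978), and Hesse (2003) and Coppersmith and Elkin (2006) use vectors in convex position to force unique paths. Here convex position forces all the arcs of a Hamilton cycle at once, provided that we control where it wraps around the torus.

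The first lemma supplies this control. It uses standard NP-completeness gadgets (cf. Karp 1972, Sipser 2013). Circuits have fan-in at most two, and inputs count as gates.

**Lemma 3.1** *Let $\Gamma$ be a digraph, $o$ a vertex, and $W$ a set of vertices not containing $o$. Consider a Boolean circuit with $c$ gates, including an acceptance gate and an output gate for each $w\in W$. On input $s$, let $W_s$ consist of those $w$ whose output gate equals 1.*

*For every $n\ge|V(\Gamma)|+C(c+|W|)$, there is a digraph on $n$ vertices whose Hamilton cycles correspond bijectively to the pairs $(s,y)$, where $s$ is accepted and $y$ is a Hamilton cycle of $\Gamma-W_s$. The corresponding cycle is obtained from $y$ by replacing $o$ with a path from a vertex $o^-$ to a vertex $o^+$ through all the remaining vertices.*

**Proof:** See the Appendix. ∎

The second lemma chooses the translations. Its last part is needed only for the sequential generator.

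**Lemma 3.2** *There are distinct primes $p_1,\dots,p_t$ with $t\le L$, an integer $R$, and a set $\mathcal S\subseteq\{1,\dots,R\}^t$ with the following properties. Write $m=\prod_jp_j$ and $d=|\mathcal S|$.*

*(i) $(1-2/L)n\le m\le(1-1/L)n$, and $R/p_j\le2L^{-4}$ for every $j$.*

*(ii) All vectors in $\mathcal S$ have the same Euclidean length, and $ne^{-C\omega}\le d\le n/L^4$.*

*(iii) For every $s\in\mathcal S$, at least $d/(5L)$ members of $\mathcal S$ equal $\tau s$ in $\prod_j\mathbb Z_{p_j}$ for some integer $1\le\tau\le m/L$.*

**Proof:** Set

$$t=\lceil\sqrt{L/\ln L}\,\rceil,\qquad p=((1-1/L)n)^{1/t},\qquad R=\lfloor p/L^4\rfloor.$$

Then $\ln p=\Theta(\omega)$. The prime number theorem with error $O(ye^{-c\sqrt{\ln y}})$ gives $t$ distinct primes in $[(1-L^{-2})p,\,p]$. This proves (i).

Squared lengths take at most $tR^2$ values on $\{1,\dots,R\}^t$. Some sphere therefore contains a subset $\mathcal S_0$ with

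$$|\mathcal S_0|\ge \frac{R^t}{tR^2}\ge\frac{p^t}{(2L^4)^t\,tp^2}\ge ne^{-C\omega}.$$

Also $|\mathcal S_0|\le R^t\le n/L^4$.

Identify $\prod_j\mathbb Z_{p_j}$ with $\mathbb Z_m$. Then $\mathcal S_0$ lies in the unit group $U$. Let $J=\{1,\dots,\lfloor m/L\rfloor\}$, and for $s\in U$ let $\nu(s)$ count the $s'\in\mathcal S_0$ with $s's^{-1}\in J$. At most $\sum_jm/p_j=o(m/L)$ residues are nonunits, so the mean of $\nu$ over $U$ satisfies

$$\bar\nu=|\mathcal S_0|\,|J\cap U|/|U|\ge|\mathcal S_0|/(2L).$$

The Pólya-Vinogradov inequality states that $|\sum_{a\in J}\chi(a)|\le C\sqrt m\ln m$ for every nonprincipal character $\chi$ modulo $m$ (Davenport 2000, Chapter 23). Parseval's identity on $U$ gives

$$\sum_{s\in U}(\nu(s)-\bar\nu)^2=\frac1{|U|}\sum_{\chi\ne\chi_0}\Big|\sum_{a\in J}\chi(a)\Big|^2\Big|\sum_{s'\in\mathcal S_0}\chi(s')\Big|^2\le CmL^2|\mathcal S_0|.$$

Hence at most $CmL^4/|\mathcal S_0|=n^{o(1)}$ units have $\nu(s)<\bar\nu/2$. Remove these from $\mathcal S_0$ to obtain $\mathcal S$. Property (ii) survives, and the count in (iii) is at least $|\mathcal S_0|/(4L)-n^{o(1)}\ge d/(5L)$. ∎

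**Theorem 3.1** *For all large $n$, there is a digraph on $n$ vertices with exactly $d$ Hamilton cycles, where $ne^{-C\omega}\le d<n$. It has a set $B$ of at least $(1-2/L)n$ vertices such that:*

1. *Each $v\in B$ has $d$ different successors in the $d$ cycles.*
2. *Follow any of the cycles from any starting vertex. At least $(1-4/L)n$ vertices of $B$ have, when they are reached, at least $d/(5L)$ of these successors still unvisited.*

**Remark 1:** After unused arcs are deleted, the digraph has $n^{2-o(1)}$ arcs, each on a Hamilton cycle. The average of its Hamilton cycles is doubly stochastic, and van der Waerden's inequality applied to that matrix shows that the digraph has $n^{(1-o(1))n}$ cycle covers. Fewer than $n$ of them are connected.

**Proof:** Take the objects from Lemma 3.2, and define

$$B=\prod_j\{0,\dots,p_j-1\},\qquad W=\Big(\prod_j\{0,\dots,p_j+R-1\}\Big)\setminus B.$$

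By (i), $|W|=O(n/L^3)$. Let $\Gamma$ have vertex set $B\cup W$ and arcs

$$v\to v+s\quad(v\in B,\ s\in\mathcal S),\qquad w\to\bar w\quad(w\in W),$$

where $\bar w\in B$ is the coordinatewise reduction of $w$ modulo the primes. For $s\in\mathcal S$, put $W_s=W\setminus(B+s)$.

We claim that $\Gamma-W_s$ has exactly one Hamilton cycle. Its vertex set is $B\cup(B+s)$. Both $B$ and $B+s$ are complete residue systems, so the forced arcs $w\to\bar w$ map $(B+s)\setminus B$ bijectively onto $B\setminus(B+s)$. In any Hamilton cycle, the successors of the vertices of $B$ must therefore be exactly the vertices of $B+s$. Write the successor of $v$ as $v+\sigma(v)$, with $\sigma(v)\in\mathcal S$. Summing over $B$ gives

$$\sum_{v\in B}\sigma(v)=ms.$$

Take the inner product with $s$. By (ii), $\langle\sigma(v),s\rangle\le|s|^2$, with equality only if $\sigma(v)=s$. Hence $\sigma(v)=s$ for every $v$. Conversely, this choice visits $B$ in the order $0,s,2s,\dots$ modulo the primes. It is a single cycle because $s$ is a unit modulo $m$.

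Encode $s$ in $O(L)$ bits. A circuit can test $s\in\mathcal S$ by comparison with every member, using $O(dL)$ gates. It can test $w-s\notin B$ with $O(L)$ gates for each $w\in W$. The total is $O(n/L^2)$ gates, and $m\le n-n/L$. Thus Lemma 3.1 applies with $o=0$ and gives a digraph on $n$ vertices with one Hamilton cycle for each $s\in\mathcal S$. Let $o^+$ represent $0$ in $B$. Part 1 follows.

For part 2, call $v\in B$ *interior* if $v_j<p_j-R$ for all $j$. Only $O(n/L^3)$ vertices of $B$ are not interior. Follow the cycle belonging to $s$, and suppose that $v$ is interior and is not among the last $\lceil m/L\rceil$ vertices of $B$ visited. If $s'\equiv\tau s$ as in (iii), then $v+s'$ belongs to $B$ and occurs $\tau$ places after $v$ in the order on $B$. It is therefore still unvisited. At least $(1-4/L)n$ vertices $v$ qualify. ∎

### 3.2 Consequences for MRAS

**Theorem 3.2 (General Instances)** *For all large $n$, there is an asymmetric instance with distances in $\{1,2\}$ such that, for every $r>0$ and all thresholds $\bar\gamma_k\ge H^*$,*

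$$\lim_{k\to\infty}Z(P_k)\le n^{-n}e^{Cn\omega},\qquad \lim_{k\to\infty}q(\mathcal X^*,P_k)\le n^{-n}e^{Cn\omega},$$

$$\liminf_{k\to\infty}\mathcal D_q(g_k)\ge n\ln n-Cn\omega.$$

*Consequently, over all instances and reference models, the maxima of $\mathcal D_f(g)$, $\mathcal D_q(g)$, and $-\ln Z(P_g)$ are each $(1-o(1))\,n\ln n$.*

**Proof:** Give distance 1 to the arcs of the digraph in Theorem 3.1 and distance 2 to all other ordered pairs. The optimal tours are its $d$ Hamilton cycles. For $v\in B$, the row $P_\infty(v,\cdot)$ is uniform on $d$ successors.

A tour with $f(x,P_\infty)>0$ uses only arcs of the digraph, so it is optimal. Therefore

$$Z(P_\infty)\le d\cdot d^{-|B|}\le n^{-n}e^{Cn\omega}.$$

Along any optimal tour, part 2 of Theorem 3.1 gives $(1-4/L)n$ steps that the sequential generator takes with probability at most $5L/d$ each. Therefore

$$q(\mathcal X^*,P_\infty)\le d\,(5L/d)^{(1-4/L)n}\le n^{-n}e^{Cn\omega}.$$

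Parts (b) and (c) of Lemma 2.1 complete the proof. ∎

Hu et al. also mix in the initial model, whose matrix has entries $P_0(i,j)\propto1/G(i,j)$. This does not remove the obstruction.

**Corollary 3.1** *Fix $\epsilon\in(0,1)$, and take the instance of Theorem 3.2 with $n$ large. For all large $k$, draw at most $(n!)^{1-\epsilon}$ tours from any mixture of $q(\cdot,P_k)$ and $q(\cdot,P_0)$. With probability at least $1-(n!)^{-\epsilon/2}$, none is optimal, although $g_k(\mathcal X^*)\to1$.*

**Proof:** The off-diagonal entries in a row of $P_0$ differ by at most a factor of two. Thus $q(\mathcal X^*,P_0)\le d\,2^n/(n-1)!$. Apply Theorem 3.2 and a union bound. ∎

**Remark 2:** Hu et al. assume a unique optimum, whereas our instance has ties. To remove them, fix $v\in B$ and lengthen all but one of its $d$ cycle arcs by a small $\eta>0$. The optimum becomes unique. If $\gamma\ge H^*+\eta$, $\beta$ is large, and $\beta\eta$ is small, then $g_{\beta,\gamma}$ is arbitrarily close to the former $g_\infty$. For such thresholds, the same bounds therefore hold on an arbitrarily long stretch of the annealing schedule.

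## 4 Instances in Normed Spaces

Suppose now that the cities are points of a normed space of dimension $\delta\ge1$, and that $G(i,j)=\|i-j\|$. We will use the following standard volume bound.

> A ball of radius $R$ contains at most $(1+2R/\rho)^\delta$ points with pairwise distances greater than $\rho$.

### 4.1 An Upper Bound at Every Temperature

We construct a single product model that dominates the reference model pointwise. At short range, permutations of nearby cities account for the uncertainty in successors. At long range, an exchange argument shows that there is little uncertainty to account for. The construction uses a hierarchy of nets (cf. Har-Peled and Mendel 2006) and a 2-opt argument for nearly parallel arcs (cf. Chandra et al. 1999).

**Lemma 4.1** *There is a number $A=O(\delta)$, depending only on $\delta$, with the following property. For every $\xi>0$, there are a partition of the cities into cells of diameter at most $\xi/2$, with sizes $n_c$, and a nonnegative matrix $Q$ with row sums at most one, such that every tour satisfies*

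$$f(x,Q)\ge\exp\Big(-3An-A\,\frac{H(x)-H^*}{\xi}\Big)\prod_cn_c^{-n_c}.\tag{1}$$

**Proof:** **(1) The tree.** Put $\rho_a=2^{a-2}\xi$ for $a\ge0$. Let $N_0$ be a maximal set of cities with pairwise distances greater than $\rho_0$. For $a\ge1$, let $N_a$ be a maximal subset of $N_{a-1}$ with pairwise distances greater than $\rho_a$.

Assign each city to a point of $N_0$ within distance $\rho_0$, and each point of $N_{a-1}$ to a point of $N_a$ within distance $\rho_a$. Composing these assignments gives maps $\pi_a$ with $\|i-\pi_a(i)\|\le2\rho_a$. The cells are the fibers of $\pi_0$.

The pairs $(u,a)$ with $u\in N_a$, up to the first level at which $N_a$ is a singleton, form a rooted tree. Each node has at most $5^\delta$ children. Call two distinct nodes at level $a$ *neighbors* if their distance is at most $64\rho_a$. Each node has at most $K:=129^\delta$ neighbors.

Keep the nodes that are at level zero, have at least two children, or have a neighbor. The root is kept. Join every other kept node to its nearest kept ancestor, and call the resulting tree $\mathcal T$. A discarded node has exactly one child, so nodes of $\mathcal T$ still have at most $5^\delta$ children.

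There are at most $2n$ kept nodes of the first two kinds. If $(u,a)$ and $(u',a)$ are neighbors, then $u$ and $u'$ cannot both belong to $N_{a+6}$. One of these two cities therefore makes its last appearance in the nets at one of the levels $a,\dots,a+5$. Charge $(u,a)$ to that city. Each city receives at most $6K$ charges, so $\mathcal T$ has at most $8Kn$ nodes.

**(2) Routes.** Add an edge between each pair of neighbors. The resulting graph has degree at most $3K$.

For cities $i,j$ in different cells, let $a(i,j)$ be the least $a$ with $\|\pi_a(i)-\pi_a(j)\|\le64\rho_a$. The two nodes at this level are distinct. Otherwise their children would be within $4\rho_{a-1}$ of each other, contrary to minimality. They are therefore neighbors.

The *route* of $(i,j)$ climbs $\mathcal T$ from the cell of $i$ to this level, crosses the neighbor edge, and descends to the cell of $j$. It has at most $2a(i,j)+1$ edges. Routes within a cell are empty. Minimality also gives

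$$\|i-j\|>60\rho_{a(i,j)-1}\qquad\text{whenever }a(i,j)\ge1.\tag{2}$$

**(3) The matrix.** Set $T=16\cdot9^\delta K$. Repeatedly cut the edge of $\mathcal T$ above a deepest nonroot node whose remaining subtree has at least $T$ nodes. This cuts at most $n/(2\cdot9^\delta)$ edges and leaves components with at most $5^\delta T$ nodes.

Contract each component in the graph of step (2). The number $\Delta=3K\,5^\delta T$ bounds both the degree of the contracted graph and the number of cells in a component. Let $h(i,j)$ be the distance in the contracted graph between the components containing the cells of $i$ and $j$. Then $h$ is symmetric and satisfies the triangle inequality. Define

$$A=\ln(2\Delta),\qquad Q(i,j)=\frac{e^{-A(1+h(i,j))}}{n_{c(j)}},$$

where $c(j)$ is the cell of $j$. At most $\Delta^{l+1}$ cells are at $h$-distance $l$ from $i$. Each row sum is therefore at most $\sum_{l\ge0}2^{-l-1}=1$. To obtain (1), it remains to prove

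$$\sum_ih(i,x(i))\le2n+\frac{H(x)-H^*}{\xi}\qquad\text{for every tour }x.\tag{3}$$

**(4) The exchange.** Choose a tour $y$ maximizing

$$\Psi(x)=\sum_ih(i,x(i))-H(x)/\xi.$$

We claim that each edge of $\mathcal T$ lies on the routes of at most $2\cdot9^\delta$ arcs of $y$. If the edge above $(u,a)$ lies on the route of $(i,j)$, then $a(i,j)>a$, and $u$ is either $\pi_a(i)$ or $\pi_a(j)$. Since $\Psi$ is invariant under reversal, it suffices to show that at most $9^\delta$ such arcs have $\pi_a(i)=u$.

Suppose there are more. By the volume bound, two of them, $(i,j)$ and $(i',j')$, have unit directions within distance $1/4$ of each other. Let their lengths be $\ell\le\ell'$. We have $\|i-i'\|\le4\rho_a$, while (2) gives $\ell>60\rho_a$. In particular, the four cities are distinct.

Replace the two arcs by $(i,i')$ and $(j,j')$, reversing the path from $j$ to $i'$. The result is a tour. Since

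$$\|j-j'\|\le4\rho_a+(\ell'-\ell)+\ell/4,$$

the length decreases by at least $7\ell/4-8\rho_a\ge\ell$. By the triangle inequality for $h$, the sum of the $h$-values decreases by at most

$$h(i,j)+h(i',j')-h(i,i')-h(j,j')\le2h(i,j)\le4a(i,j)+2.$$

However, (2) gives $\ell/\xi>7\cdot2^{a(i,j)}>4a(i,j)+2$. The exchange increases $\Psi$, which is a contradiction.

Finally, $h(i,j)$ is at most one plus the number of cut edges on the route of $(i,j)$. The claim therefore gives $\sum_ih(i,y(i))\le2n$. Hence $\Psi(x)\le\Psi(y)\le2n-H^*/\xi$ for every $x$, which is (3). ∎

**Theorem 4.1 (Normed Spaces)** *For any $n$ cities in a normed space of dimension $\delta$, and any $\beta\ge0$ and $\gamma\ge H^*$, the reference model $g=g_{\beta,\gamma}$ satisfies*

$$\mathcal D_q(g)\le\mathcal D_f(g)\le C\delta n,\qquad Z(P_g)\ge e^{-C\delta n}.$$

*Moreover, for every $\eta\in(0,1)$, the likelihood ratio $g(x)/f(x,P_g)$ is at most $(e^{C\delta}/\eta)^n$ outside a set of $g$-probability at most $\eta$.*

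**Proof:** There are finitely many tours, so we may assume $H^*<\gamma<\infty$ without changing $g$. Apply Lemma 4.1 with

$$\xi=\min\{A/\beta,\ (\gamma-H^*)/n\},$$

where $A/0=\infty$. On the support of $g$, write $g(x)=e^{-\beta(H(x)-H^*)}/Y$.

Take an optimal tour and permute the cities within each cell. Each arc grows by at most $\xi$, so every resulting tour has length at most $H^*+n\xi\le\gamma$. Each tour arises at most $n$ times, because an $n$-cycle commutes with exactly $n$ permutations. Thus

$$Y\ge\frac{e^{-\beta n\xi}}{n}\prod_cn_c!\ \ge\ e^{-(A+2)n}\prod_cn_c^{n_c}.$$

For either value of $\xi$, every $x$ in the support satisfies

$$A(H(x)-H^*)/\xi\le\beta(H(x)-H^*)+An.$$

Combining these inequalities with (1) gives

$$g(x)\le e^{(5A+2)n}f(x,Q)\qquad\text{for every tour }x.\tag{4}$$

Parts (a) and (b) of Lemma 2.1 now give the first assertions.

For the last one, the average

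$$\frac1n\sum_i\frac{Q(i,X(i))}{P_g(i,X(i))}$$

has expectation at most one under $g$. It is therefore at most $1/\eta$ with probability at least $1-\eta$. On that event, the arithmetic-geometric mean inequality gives $f(X,Q)\le\eta^{-n}f(X,P_g)$. Apply (4). ∎

### 4.2 A Matching Lower Bound

**Theorem 4.2** *There is an absolute constant $c>0$ such that, for all large $\delta$ and all $n\ge2^\delta$, some norm on $\mathbb R^\delta$ admits $n$ cities with*

$$\liminf_{k\to\infty}\mathcal D_q(g_k)\ge\mathcal D_q(g_\infty)\ge c\,\delta n.$$

**Proof:** Take the digraph of Theorem 3.1 on $n_0=\lfloor e^{\delta/2000}\rfloor$ vertices. Replace each vertex $v$ by an undirected path $v^-v^0v^+$, and each arc $u\to v$ by the edge $u^+v^-$. For one vertex $z\notin B$, delete $z^0$ and attach a new leaf to each of $z^-$ and $z^+$.

The resulting graph $\Lambda$ has $M=3n_0+1$ vertices. A Hamilton path must join the two leaves and use both edges at every $v^0$. Thus $\Lambda$ has exactly $d$ Hamilton paths, corresponding to the $d$ directed cycles. Call a traversal *forward* if it follows the original arcs.

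Put $G_0(a,b)=2$ on the edges of $\Lambda$, and $G_0(a,b)=3$ on the other pairs. We realize these distances by tailoring a norm to nearly orthogonal vectors, in the spirit of Johnson et al. (1987). Random signs and Hoeffding's inequality give Euclidean unit vectors $e_1,\dots,e_M\in\mathbb R^{\delta-2}$ with $|\langle e_a,e_b\rangle|\le1/20$ for $a\ne b$. Define

$$\|y\|_0=\max\Big\{|y|,\ \max_{a\ne b}G_0(a,b)\frac{|\langle y,e_a-e_b\rangle|}{|e_a-e_b|^2}\Big\}.$$

For $y=e_a-e_b$, the term indexed by $\{a,b\}$ equals $G_0(a,b)$. Every other pair contributes at most $3(1.15)/1.9<2$, and $|y|<2$. Hence $\|e_a-e_b\|_0=G_0(a,b)$.

Equip $\mathbb R^{\delta-2}\times\mathbb R^2$ with the norm $\max\{\|y\|_0,|y'|\}$. Form $b=\lfloor n/M\rfloor\ge4$ copies of $\{e_1,\dots,e_M\}$. Make each leftover city a singleton block, with first component $e_1$. Place the blocks over the vertices of a regular polygon of side 4 in $\mathbb R^2$.

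If there are $b'$ blocks, a tour uses at least $b'$ arcs between blocks. Each of these has length at least 4, and all other arcs have length at least 2. Equality in the resulting bound holds exactly when the tour goes around the polygon and traverses each copy along a Hamilton path of $\Lambda$. Under $g_\infty$, the copies therefore choose independently among $2d$ oriented paths, and

$$\operatorname{Ent}(g_\infty)=\ln2+b\ln(2d).$$

For $v\in B$ in any copy, $P_\infty$ gives weight $1/(2d)$ to each of the $d$ forward successors of $v^+$. Consider a copy that does not contain the generator's starting city. With probability $1/2$ it is traversed forward. In that case, part 2 of Theorem 3.1 gives at least $n_0/2$ steps that the generator takes with probability at most $5\ln n_0/d\le n_0^{-1/2}$ each. Consequently,

$$\mathcal D_q(g_\infty)\ge(b-1)\frac{n_0\ln n_0}{8}-\ln2-b\ln(2d)\ge c\,\delta n.$$

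Lemma 2.1(c) gives the assertion about $g_k$. ∎

**Remark 3:** The use of directions in Lemma 4.1 is essential: Theorem 4.1 fails for metrics of bounded doubling dimension. Number the vertices of $\Lambda$ from 1 to $M$, and add $4^a+4^b$ to $G_0(a,b)$. Every ball in the new metric is covered by three balls of half its radius. Yet all tour lengths change by the same constant, so the family of reference models is unchanged. The optimal tours are the $2d$ oriented Hamilton paths of $\Lambda$, closed up. The calculation above, applied to this single copy with a leaf as the starting city, gives a loss of order $M\ln M$.

## 5 Conclusions and Future Work

The transition-matrix model can lose almost all the information in a reference model, even when the projection is computed exactly. The worst-case loss is $(1-o(1))\,n\ln n$ for general distances. It is $O(\delta n)$ in dimension $\delta$, uniformly over temperatures and thresholds, and this order is sharp over all norms when $\delta$ is large and $n\ge2^\delta$.

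Three questions remain. First, the smallest possible $Z(P_g)$ lies between $n^{-n}$ and $n^{-n}\exp(O(n\sqrt{\ln n\ln\ln n}))$, and we have not determined the second-order term. Second, Theorem 4.2 uses a specially constructed norm, so Euclidean instances might depend more mildly on dimension. Third, a finite-sample run may discard arcs that later reference models need. Theorem 4.1 therefore does not by itself show that MRAS solves fixed-dimensional instances with $e^{O(n)}$ samples per iteration.

## A Appendix

**Proof of Lemma 3.1:** We first express the circuit as an exact cover problem. Introduce an item $[\alpha]$ for every gate $\alpha$, and two items $[e,0]$ and $[e,1]$ for every wire $e$.

Form one set for each row of the truth table of each gate $\alpha$. An input gate has two rows, and at the acceptance gate we retain only the rows with value 1. If the gate has value $b$ in a row, the set contains:

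- the item $[\alpha]$;
- the item $[e,a]$ for each incoming wire $e$, where $a$ is its value in that row;
- the item $[e,1-b]$ for each outgoing wire $e$;
- if $b=1$, each $w\in W$ whose output gate is $\alpha$.

The sets have total size $O(c+|W|)$. A choice of sets covers every item exactly once if and only if it selects one row per gate and the two ends of every wire agree. Such choices correspond bijectively to accepted inputs $s$. The vertices of $W$ that they cover are exactly those of $W_s$, each covered once.

Add the items to $\Gamma$ as isolated vertices. Split $o$ into $o^-$, which keeps its incoming arcs, and $o^+$, which keeps its outgoing arcs.

For each set $\{u_1,\dots,u_l\}$, introduce triples $(a_i,b_i,c_i)$ for $0\le i\le l$, with arcs

$$a_i\leftrightarrow b_i\leftrightarrow c_i\quad(0\le i\le l),\qquad c_{i-1}\to u_i\to a_i,\quad a_i\to c_{i-1}\quad(1\le i\le l).$$

Give this gadget an entrance with arcs to $a_0$ and $c_l$, and an exit with arcs from $a_0$ and $c_l$. Chain the gadgets by identifying each exit with the next entrance. The first entrance is $o^-$. Join the last exit to $o^+$ by a directed path whose length makes the total number of vertices equal to $n$.

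A Hamilton cycle traverses each triple either forward, as $a_ib_ic_i$, or backward, as $c_ib_ia_i$. If triple $i\ge1$ is backward, the cycle must use $a_i\to c_{i-1}$, so triple $i-1$ is backward. If triple $i-1$ is backward, the cycle must enter $c_{i-1}$ from $a_i$, so triple $i$ is backward. All triples in a gadget therefore have the same direction.

In the forward case, the cycle is forced to run from the entrance to the exit through every $u_i$. In the backward case, it runs from the entrance to the exit through none of them.

The sets traversed forward are disjoint because no vertex is visited twice. They cover all items because items have no other arcs. They therefore specify an accepted input $s$. The rest of the cycle runs from $o^+$ to $o^-$ using arcs of $\Gamma$, and corresponds to a Hamilton cycle of $\Gamma-W_s$. Conversely, every such pair determines exactly one Hamilton cycle of the new digraph. ∎
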